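# Nonreciprocity and the Limits of the Memory Uncertainty Relation in Contractive Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory uncertainty relation of Haruna and Nakajima bounds the memory function from below by the harmonic memory. We determine how much memory this bound can account for in linear networks that are contractive, subject to isotropic noise of strength $\beta$, and read out from all neurons. For symmetric connections, the relative fluctuation at delay $k$ is at least $e\lfloor k/2\rfloor+e\beta k$, and two neurons attain its exact minimum. The harmonic memory capacity is then at most $2\ln(1+1/(2\beta))$, although the memory capacity can approach $1/\beta$. For general contractions, normal or not, we measure nonreciprocity through the numerical range. Among networks of any size with nonreciprocity at most $Q$, the optimal harmonic memory capacity is $\sum_{1\le j\le Q}\ln(1+1/(j\beta))$ and the optimal memory capacity is $(1+\ln Q)/\beta$, both up to absolute constant factors. For $Q=\beta^{-a}$ and $\beta\to0$, the ratio of the two optima tends to $0$ if $0\le a\le1$ and to $1-1/a$ if $a>1$.

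## I. Introduction

A recurrent network can process a time series only if its present state carries recoverable traces of earlier inputs. These traces are measured by the memory function $m(k)$, the fraction of the variance of the input $k$ steps earlier that the best linear readout reconstructs. Its sum over $k$ is the memory capacity [1].

Haruna and Nakajima [2] studied the simpler readout whose weights are proportional to the correlations between the neurons and the delayed input. They called its performance $h(k)$ the harmonic memory. Since $f(k)=1/h(k)$ measures relative state fluctuations, the inequality $m(k)\ge h(k)$ is an uncertainty relation, $m(k)f(k)\ge1$. They found equality for distributed shift register networks (DSRNs) and, under an annealed approximation, asymptotic equality for random orthogonal networks (RONs). For random Gaussian networks they observed a gap numerically.

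Much more is known about the optimal readout. White, Lee, and Sompolinsky analyzed DSRNs and RONs [3]. Ganguli, Huh, and Sompolinsky showed that all normal networks have the same total Fisher memory, and bounded the Fisher memory of any network by that of a delay line [4]. Later work treats the role of eigenvalues [5], large random networks [6], symmetric reservoirs [7,8], power-bounded systems over finite horizons [9], and optimized input weights [10]. To our knowledge, the optimal harmonic memory under a constraint on reciprocity has not been determined.

Here, we ask how large the harmonic memory can be when a contractive linear network is designed as favorably as possible. For reciprocal networks, that is, those with a symmetric connection matrix, we find the best possible lower bound on $f(k)$. It grows linearly in $k$ whatever the number of neurons, and it leads to an exponential separation between the two optimal capacities. We then determine both optimal capacities, up to constant factors, at every level of nonreciprocity and noise. For strong nonreciprocity we also obtain the leading constants.

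Section II defines the model. Section III treats first reciprocal and then general contractive networks. Section IV discusses the assumptions, and the appendices contain the longer derivations.

## II. Model

We consider the linear network of Ref. [2],

$$x(t+1)=Wx(t)+s(t+1)v+\xi(t),\qquad x(t)\in\mathbb R^N,\quad \|v\|=1. \tag{1}$$

The input $s(t)$ and the noise $\xi(t)$ are centered, white, and mutually uncorrelated. The input has variance $1$ and the noise has covariance $\beta I$ with $\beta>0$. Throughout, all $N$ neurons are connected to the readout, and $W$ is contractive: $\|W\|<1$ in the operator norm.

The correlation of $x(t)$ with $s(t-k)$ is $p_k=W^kv$, and the state covariance is

$$C=C_0+\beta C_1,\qquad C_0=\sum_{j\ge0}p_jp_j^{\mathrm T},\qquad C_1=\sum_{j\ge0}W^j(W^j)^{\mathrm T}. \tag{2}$$

We write $b_k=\|p_k\|^2$ and $\bar p_k=p_k/\|p_k\|$. The two memory functions are

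$$m(k)=p_k^{\mathrm T}C^{-1}p_k,\qquad h(k)=\frac1{f(k)}=\frac{b_k^2}{p_k^{\mathrm T}Cp_k}, \tag{3}$$

with $h(k)=0$ if $p_k=0$. Their sums over $k\ge0$ are denoted by $MC$ and $HMC$.

Let $\mathcal N(W)=\{x^*Wx: x\in\mathbb C^N,\ \|x\|=1\}$ be the numerical range. We define the *nonreciprocity* of $W$ by

$$Q(W)=\max_{z\in\mathcal N(W)}\frac{|1-z^2|}{1-|z|^2}=\max_{z\in\mathcal N(W)}\sqrt{1+\Big(\frac{2\operatorname{Im}z}{1-|z|^2}\Big)^2}. \tag{4}$$

Since $2i\operatorname{Im}(x^*Wx)=x^*(W-W^{\mathrm T})x$, we have $Q(W)=1$ exactly when $W$ is symmetric. If $\|W\|^2\le\alpha<1$, then $Q(W)\le(1+\alpha)/(1-\alpha)$.

The condition $Q(W)\le Q$ confines $\mathcal N(W)$ to the convex subset of the unit disk on which $2|\operatorname{Im}z|\le\sqrt{Q^2-1}\,(1-|z|^2)$. For normal $W$, the maximum in Eq. (4) is therefore attained at an eigenvalue $e^{-\gamma+i\omega}$, where the fraction under the root is $\sin\omega/\sinh\gamma$. This is a discrete-time version of the frequency-to-damping ratio that measures the coherence of oscillations [11].

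We denote by $MC^*(Q,\beta)$ and $HMC^*(Q,\beta)$ the suprema of $MC$ and $HMC$ over all $N$, all contractive $W$ with $Q(W)\le Q$, and all unit vectors $v$.

## III. Results

### A. Optimal Uncertainty Relation for Reciprocal Networks

**Theorem 1.** *In the model of Sec. II, let $W$ be symmetric with $\|W\|^2\le\alpha$, where $0<\alpha<1$. For every $k\ge0$, with $n=\lfloor k/2\rfloor$,*

$$f(k)\ \ge\ \min_{0\le\theta\le\alpha}\left[\frac1{\theta^{2n}(1-\theta^2)}+\frac{\beta}{\theta^k(1-\theta)}\right]\ \ge\ en+e\beta k. \tag{5}$$

*For each $k$, $\alpha$, and $\beta$, a network of two neurons attains the first bound. Moreover,*

$$\frac1{16}\ln\Big(1+\frac4\beta\Big)\le HMC^*(1,\beta)\le2\ln\Big(1+\frac1{2\beta}\Big),\qquad MC^*(1,\beta)=\frac1\beta. \tag{6}$$

Here $0^0=1$ and $1/0=\infty$.

To derive Eq. (5), let $\nu$ be the spectral measure of $W$ at $v$. Then $p_j^{\mathrm T}p_k=\int\lambda^{j+k}d\nu$ and $b_j=\int\lambda^{2j}d\nu$. In $p_k^{\mathrm T}C_0p_k=\sum_j(p_j^{\mathrm T}p_k)^2$ we keep the terms $j=k+2l$. Since $p_k^{\mathrm T}C_1p_k=\sum_{l\ge0}b_{k+l}$, we obtain for $b_k>0$

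$$f(k)\ge\sum_{l\ge-n}\Big(\frac{b_{k+l}}{b_k}\Big)^2+\frac\beta{b_k}\sum_{l\ge0}\frac{b_{k+l}}{b_k}. \tag{7}$$

Equality holds if $\nu$ is even, because the discarded terms are squares of odd moments.

Put $\theta=b_{k+1}/b_k\le\alpha$. This is the mean of $\lambda^2$ under the probability measure $\lambda^{2k}d\nu/b_k$, which has no atom at zero if $k\ge1$. The function $y\mapsto y^l$ is convex on $(0,\infty)$ for every integer $l$, including negative ones. Jensen's inequality therefore gives $b_{k+l}/b_k\ge\theta^l$ for all $l\ge-k$, and hence

$$f(k)\ge\frac1{\theta^{2n}(1-\theta^2)}+\frac\beta{b_k(1-\theta)}. \tag{8}$$

The case $l=-k$ gives $b_k\le\theta^k$, which proves the first bound in Eq. (5). The second follows from $y^j(1-y)\le1/(ej)$ for $0\le y\le1$ and $j\ge1$.

For $W=\sqrt\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $v=(1,0)^{\mathrm T}$, the measure $\nu$ is even and $b_j=\theta^j$. With the minimizing $\theta$, this network attains the first bound.

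We turn to Eq. (6). Since $\theta^{2n}(1-\theta^2)\le2(1-\theta)$, Eq. (8) gives

$$h(k)\le\frac{b_k-b_{k+1}}{b_k/2+\beta}\le\int_{b_{k+1}}^{b_k}\frac{db}{b/2+\beta}.$$

Summing over $k$ proves the upper bound on $HMC^*(1,\beta)$.

For the lower bound, take an even measure $\nu$ under which $y=\lambda^2$ has density $2(1-y)$ on $[0,1)$. Then $b_j=2/[(j+1)(j+2)]$ and $\sum_{j\ge i}b_j=2/(i+1)$. Using $b_j\le4b_k$ for $j\ge k/2$, we find that the right-hand side of Eq. (7) is at most $8(k+1)+2\beta(k+1)^3$.

Rounding $y$ down to a multiple of $1/d$ produces a finite diagonal network. Its moments are at most $b_j$ and converge to $b_j$ as $d\to\infty$. By Fatou's lemma,

$$HMC^*(1,\beta)\ge\int_1^\infty\frac{dy}{8y+2\beta y^3}=\frac1{16}\ln\Big(1+\frac4\beta\Big).$$

Finally, $C\succeq\beta C_1$ and $C_1^{-1}=I-W^2$ give $MC\le\beta^{-1}\sum_k(b_k-b_{k+1})=1/\beta$. This is the Fisher memory sum rule of Ref. [4]. Appendix D constructs symmetric networks approaching this value, which completes the proof.

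The restriction in Eq. (5) does not apply to $m(k)$. As an example, let $N=k+1$, $A=\operatorname{diag}(1,\dots,N)$, $W=\varepsilon A$, and $v=N^{-1/2}(1,\dots,1)^{\mathrm T}$. The Vandermonde system $u^{\mathrm T}A^jv=\delta_{jk}$, $0\le j\le k$, has a solution $u$. The readout $\varepsilon^{-k}u$ reconstructs $s(t-k)$ with mean squared error $O(\varepsilon^2+\beta\varepsilon^{-2k})$ at fixed $k$. Thus $m(k)$ can be arbitrarily close to $1$ for weak noise, while $f(k)\ge e\lfloor k/2\rfloor$.

The effect is already large at the parameters used in Ref. [2]. For $\alpha=0.9$, Eq. (5) gives

$$HMC\le2\sum_{n\ge0}\max_{0\le y\le0.81}y^n(1-y)<3.9$$

for every symmetric network and every $\beta$. The large-$N$ formula for RONs [2] gives a value above $43$ at the same $\alpha$ and $\beta=0.001$.

### B. Nonreciprocity and the Two Memory Capacities

We now determine how much nonreciprocity is needed to remove this separation. Define the following sum over integers $j$:

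$$\Psi(Q,\beta)=\sum_{1\le j\le Q}\ln\Big(1+\frac1{j\beta}\Big). \tag{9}$$

**Theorem 2.** *In the model of Sec. II, there is an absolute constant $c$ such that, for all $Q\ge1$ and $\beta>0$,*

$$\tfrac1{16}\Psi(Q,\beta)\le HMC^*(Q,\beta)\le c\,\Psi(Q,\beta), \tag{10}$$

$$\frac{1+\ln Q}{c\,\beta}\le MC^*(Q,\beta)\le\frac{c\,(1+\ln Q)}\beta. \tag{11}$$

*With $X=\beta Q/(1+\beta)$, the following limits hold uniformly in $\beta$:*

$$\lim_{X\to\infty}\frac{\beta\,HMC^*(Q,\beta)}{\ln X}=1,\qquad\lim_{Q\to\infty}\frac{\beta\,MC^*(Q,\beta)}{\ln Q}=1. \tag{12}$$

*Consequently, for fixed $a\ge0$,*

$$\lim_{\beta\to0}\frac{HMC^*(\beta^{-a},\beta)}{MC^*(\beta^{-a},\beta)}=\begin{cases}0,&a\le1,\\1-1/a,&a>1.\end{cases} \tag{13}$$

Equation (10) implies that every contractive network satisfies

$$Q(W)\ge\frac{HMC}{c\ln(1+1/\beta)}.$$

Adding neurons or slowing the dynamics cannot replace this nonreciprocity. Equation (13) locates a threshold at $Q\approx1/\beta$. Below it, the uncertainty relation accounts for a vanishing fraction of the attainable memory.

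We first derive the upper bounds. Put $Z=I-W^2$ and, for $\tau\ge0$,

$$R_\tau=(I+\tau Z)^{-1}=\frac1{1+\tau}\sum_{j\ge0}\Big(\frac\tau{1+\tau}\Big)^jW^{2j}. \tag{14}$$

The coefficients sum to $1$, so $\|R_\tau\|\le1$, and their squares sum to $1/(1+2\tau)$. The vector $R_\tau p_k$ is a moving average of $p_k,p_{k+2},\dots$. Thus $R_\tau$ acts as a low-pass filter.

Nonreciprocity enters through one estimate. The Crouzeix–Palencia theorem [12] states that $\|\varphi(W)\|\le(1+\sqrt2)\max_{\mathcal N(W)}|\varphi|$ for every polynomial $\varphi$. Since $r^j(1-r^2)\le2/(j+1)$ on $[0,1]$, the condition $Q(W)\le Q$ gives

$$\|W^jZ\|\le\frac{5Q}{j+1}\qquad(j\ge0). \tag{15}$$

Bounds of this form, and frequency decompositions like the one in Appendix C, are standard tools in the theory of Ritt operators [13].

Because $b_k$ decreases to zero, the delays with $p_k\ne0$ split into finite intervals

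$$I_i=\{k:4^{-i-1}<b_k\le4^{-i}\},\qquad i\ge0.$$

For $k\in I_i$, put $t_k=k-\min I_i$. Given $\Lambda\ge1$ and $0<\eta<1$, we call $k$ *slow* if $\bar p_k^{\mathrm T}R_\tau\bar p_k\ge\eta$ for some $\tau\ge t_k/\Lambda$. At a slow delay, several inputs are stored in overlapping directions, and the harmonic readout mixes them. Appendix B shows that every contractive $W$ satisfies

$$\sum_{k\ \mathrm{slow}}h(k)\le c_\eta\Psi(\Lambda,\beta), \tag{16}$$

where $c_\eta$ depends only on $\eta$.

The remaining memory is limited by noise. Write $\|y\|_*^2=y^{\mathrm T}C_1^{-1}y$. Appendix C shows that, if $Q(W)\le Q$ and $1\le\Lambda\le Q$, then

$$\sum_{k\ge0}\|(I-R_{(k+1)/\Lambda})p_k\|_*^2\le\big(\sqrt{\ln(Q/\Lambda)}+34\big)^2, \tag{17}$$

$$\sum_{k\ge0}\|p_k\|_*^2\le\big(\sqrt{\ln Q}+38\big)^2. \tag{18}$$

To obtain the upper bound in Eq. (10), take $\Lambda=20Q$ and $\tau=t_k/\Lambda$. By Eq. (15),

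$$\|(I-R_\tau)p_k\|=\tau\|R_\tau W^{t_k}Zp_{k-t_k}\|\le\tfrac14\|p_{k-t_k}\|\le\tfrac12\|p_k\|.$$

Thus every delay with $p_k\ne0$ is slow for $\eta=1/2$. The terms of Eq. (9) decrease, so $\Psi(20Q,\beta)\le40\Psi(Q,\beta)$. Equation (16) now gives the bound.

To obtain the leading constant, take instead $\Lambda=1+1/\beta$, so that $X=Q/\Lambda$. We have

$$\Psi(1+1/\beta,\beta)\le3/\beta. \tag{19}$$

For $\beta\le1$ this follows from $\ln(1+y)\le\sqrt y$, and for $\beta>1$ the sum has a single term.

If $k$ is not slow, then $y=(I-R_{(k+1)/\Lambda})p_k$ satisfies $p_k^{\mathrm T}y\ge(1-\eta)b_k$. The Cauchy–Schwarz inequality gives $(p_k^{\mathrm T}y)^2\le(p_k^{\mathrm T}C_1p_k)\|y\|_*^2$, so that $\beta h(k)\le(1-\eta)^{-2}\|y\|_*^2$. For $X\ge1$, Eqs. (16), (17), and (19) yield

$$\beta\,HMC\le3c_\eta+(1-\eta)^{-2}\big(\sqrt{\ln X}+34\big)^2.$$

Letting $X\to\infty$ and then $\eta\to0$ proves the upper half of the first limit in Eq. (12). The upper bounds on $MC^*$ in Eqs. (11) and (12) follow from Eq. (18), because $m(k)\le\|p_k\|_*^2/\beta$.

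Next we give matching examples. For $Q<2$, the lower bound in Eq. (10) follows from Eq. (6). For $Q\ge2$, take the DSRN with $W=\sqrt\alpha\,S$ and $v=e_1$, where $S$ is the shift $e_j\mapsto e_{j+1}$, $e_N\mapsto0$, and $\alpha=(Q-1)/(Q+1)$. Then $Q(W)\le Q$. The covariance is diagonal, and for $k<N$ [2,3]

$$h(k)=m(k)=\frac1{1+\beta y_k},\qquad y_k=\sum_{j=0}^k\alpha^{-j}.$$

Here $y_0=1$ and $y_{k+1}-y_k=1+2y_k/(Q-1)\le1+4y_k/Q$. Letting $N\to\infty$ and comparing the sum with an integral, we get

$$HMC^*(Q,\beta)\ge\int_1^\infty\frac{dy}{(1+\beta y)(1+4y/Q)}. \tag{20}$$

On the other hand,

$$\Psi(Q,\beta)=\sum_{1\le j\le Q}\int_j^\infty\frac{dy}{y(1+\beta y)}\le\int_1^\infty\frac{\min(1,Q/y)}{1+\beta y}\,dy.$$

The integral in Eq. (20) is therefore at least $\Psi(Q,\beta)/5$, which completes Eq. (10). It is also at least

$$\int_1^Q\frac{1-4y/Q}{1+\beta y}\,dy\ge\frac{\ln X-4}\beta.$$

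This completes the first limit in Eq. (12) and shows that DSRNs are asymptotically optimal as $X\to\infty$. The lower bounds on $MC^*$ are proved in Appendix D.

Finally, Eq. (13) follows from Eq. (6) for $a=0$, from Eqs. (10), (11), and (19) for $0<a\le1$, and from Eq. (12) for $a>1$.

## IV. Concluding Remarks

The numerical range in Eq. (4) cannot be replaced by the spectrum. Every eigenvalue of a DSRN is zero, yet by Eq. (20) DSRNs have arbitrarily large harmonic memory capacity at fixed $\beta$.

The full readout is also essential. An orthogonal change of coordinates turns the vector $u$ of Sec. III A into a single neuron while preserving the symmetry of $W$. Reading that neuron alone gives $h(k)=m(k)\approx1$. Connecting the other neurons to the readout then lowers $h(k)$ to $O(1/k)$.

The regularized harmonic memory of Ref. [2] never exceeds $h(k)$. Our upper bounds therefore hold for it at every threshold, including the regime of noise-induced memory. We also note that, without noise, $h(k)$ has the same form as the feature capacity used for static embeddings in Ref. [14].

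Some questions remain open. When $X$ stays bounded, Eq. (10) gives only the order of $HMC^*$, and its constants have not been optimized. Our examples with large $MC$ use widely separated time scales, so the optima may change if the relaxation time is also constrained. Theorem 2 does not cover noncontractive networks, which include the large random Gaussian networks of Ref. [2] with $\alpha>1/4$.

In summary, for contractive linear networks with full readout, nonreciprocity and noise determine up to a constant factor how much memory the uncertainty relation can account for. For reciprocal networks this amount is only logarithmic in the attainable memory capacity.

## Appendix A: Filtering estimates

Sz.-Nagy's dilation theorem [15] states the following. If $\|W\|\le1$, there is a unitary $U$ on a Hilbert space containing $\mathbb C^N$ such that $W^jx=PU^jx$ for all $j\ge0$ and $x\in\mathbb C^N$, where $P$ is the orthogonal projection onto $\mathbb C^N$. For a unit vector $x$, the spectral measure $\mu_x$ of $U$ at $x$ is thus a probability measure on the unit circle with

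$$\|\varphi(W)x\|^2\le\int|\varphi|^2d\mu_x \tag{A1}$$

for every rational function $\varphi$ without poles in the closed unit disk.

We have $R_\tau=r_\tau(W)$ with $r_\tau(z)=1/(1+\tau(1-z^2))$. On the unit circle, put $w=|1-z^2|\le2$. Since $\operatorname{Re}(1-z^2)\ge0$,

$$|r_\tau|\le\frac1{\sqrt{1+\tau^2w^2}}\le\min\Big(1,\frac1{\tau w}\Big),\qquad|1-r_\tau|\le\min(\tau w,1). \tag{A2}$$

All integrands to which we apply these bounds vanish at $w=0$.

For $0<A\le B$ we have

$$\sum_{n\ge1}\frac1n\min\Big(\frac nA,1,\frac Bn\Big)^2\le\ln\frac BA+4. \tag{A3}$$

Indeed, the ranges $n\le A$, $A<n\le B$, and $n>B$ contribute at most $1$, $1+\ln(B/A)$, and $3/2$, respectively.

Finally, the map $T:(y_j)_{j\ge0}\mapsto C_1^{-1/2}\sum_jW^jy_j$ satisfies $TT^*=I$. Hence $\|\sum_jW^jy_j\|_*^2\le\sum_j\|y_j\|^2$. Taking $y_j=W^{k-j}y/(k+1)$ for $0\le j\le k$, or using the series in Eq. (14), gives

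$$\|W^ky\|_*^2\le\frac{\|y\|^2}{k+1},\qquad\|R_\tau y\|_*^2\le\frac{\|y\|^2}{1+2\tau}. \tag{A4}$$

The first inequality is the contractive case of the delay-line bound of Ref. [4].

## Appendix B: Derivation of Eq. (16)

Fix a nonempty interval $I_i$. Put $k_0=\min I_i$, $x=\bar p_{k_0}$, and $\beta_i=4^i\beta$. For $k=k_0+t\in I_i$, define the correlation time

$$\ell_k=\sum_{j\ge0}(\bar p_k^{\mathrm T}W^j\bar p_k)^2.$$

First, we bound $f(k)$ in terms of $\ell_k$. Keeping only the terms $j\ge k$ of $C_0$ gives $\bar p_k^{\mathrm T}C_0\bar p_k\ge b_k\ell_k$. Also,

$$\bar p_k^{\mathrm T}C_1\bar p_k=\sum_{j\ge0}\|(W^j)^{\mathrm T}\bar p_k\|^2\ge\max(\ell_k,t/4).$$

The bound by $\ell_k$ holds term by term. The bound by $t/4$ holds because, for $j\le t$,

$$\|(W^j)^{\mathrm T}\bar p_k\|\ge\bar p_k^{\mathrm T}W^j\bar p_{k-j}=\sqrt{b_k/b_{k-j}}\ge\tfrac12.$$

Since $\beta/b_k\ge\beta_i$, we obtain

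$$f(k)\ge\tfrac18\big[(1+\beta_i)\ell_k+\beta_it\big]. \tag{B1}$$

Second, we show that a slow delay forces $\mu_x$ to have mass in a definite frequency band. Equation (14) and the Cauchy–Schwarz inequality give, for all $\tau\ge0$,

$$(\bar p_k^{\mathrm T}R_\tau\bar p_k)^2\le\frac{\ell_k}{1+2\tau}. \tag{B2}$$

Let $k$ be slow, and choose $\tau\ge t/\Lambda$ with $\bar p_k^{\mathrm T}R_\tau\bar p_k\ge\eta$. Put $\sigma=2\ell_k/\eta^2$ and $\kappa=\eta/8$. Equation (B2) implies both $\tau\le\sigma$ and $\bar p_k^{\mathrm T}R_\sigma\bar p_k\le\eta/2$. The filters commute with $W$, so

$$\|(R_\tau-R_\sigma)x\|\ge\|(R_\tau-R_\sigma)W^tx\|\ge\tfrac12\|(R_\tau-R_\sigma)\bar p_k\|\ge2\kappa.$$

By Eq. (A2),

$$|r_\tau-r_\sigma|=(\sigma-\tau)\,w\,|r_\tau|\,|r_\sigma|\le\min\Big(\sigma w,1,\frac1{\tau w}\Big).$$

This is less than $\kappa$ outside the set $E_k=\{\sigma w\ge\kappa,\ \tau w\le1/\kappa\}$, and at most $1$ on it. Equation (A1) therefore gives $\mu_x(E_k)\ge3\kappa^2$.

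On $E_k$ we have $\ell_k\ge\eta^3/(16w)$ and $tw\le\Lambda/\kappa$. Inserting the former into Eq. (B1) and averaging over $E_k$ yields

$$h(k)\le\frac{128}{3\kappa^2\eta^3}\int\frac{w\,\mathbf 1\{tw\le\Lambda/\kappa\}}{1+\beta_i(1+tw)}\,d\mu_x. \tag{B3}$$

Third, we sum over the slow delays in $I_i$, all of which share the measure $\mu_x$. For every $0<w\le2$,

$$\sum_{t\ge0}\frac{w\,\mathbf 1\{tw\le\Lambda/\kappa\}}{1+\beta_i(1+tw)}\le\frac2{1+\beta_i}+\int_0^{\Lambda/\kappa}\frac{dy}{1+\beta_i(1+y)}\le\Big(2+\frac2\kappa\Big)\sum_{1\le j\le\Lambda}\frac1{1+j\beta_i}.$$

The last step uses $\Lambda\le2\lfloor\Lambda\rfloor$ and the monotonicity of the integrand. The result does not depend on $w$, so integration against $\mu_x$ preserves it.

It remains to sum over $i$. For $y>0$,

$$\sum_{i\ge0}\frac1{1+4^iy}\le\frac1{1+y}+\frac{\ln(1+1/y)}{\ln4}\le2\ln\Big(1+\frac1y\Big).$$

Taking $y=j\beta$ and summing over $1\le j\le\Lambda$ proves Eq. (16).

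## Appendix C: Derivation of Eqs. (17) and (18)

Put $n=k+1$, $\tau=n/\Lambda$, and $\sigma=n/Q$. We split

$$(I-R_\tau)p_k=y_k+y_k',\qquad y_k=W^k(I-R_\tau)R_\sigma v,\qquad y_k'=W^k(I-R_\tau)(I-R_\sigma)v.$$

By Eqs. (A4), (A1), and (A2),

$$\|y_k\|_*^2\le\frac1n\int\min\Big(\frac{nw}\Lambda,1,\frac Q{nw}\Big)^2d\mu_v.$$

Equation (A3) then gives $\sum_k\|y_k\|_*^2\le\ln(Q/\Lambda)+4$.

For the other part, write $k=k_1+k_2$ with $k_1=\lfloor k/2\rfloor$, so that $k_1+1$ and $k_2+1$ are both at least $n/2$. Then

$$y_k'=W^{k_1}\big[W^{k_2}(I+\sigma Z)\big](I-R_\tau)R_\sigma(I-R_\sigma)v.$$

By Eq. (15), the bracket has norm at most $11$. The same three equations give

$$\|y_k'\|_*^2\le\frac{242}n\int\min\Big(\frac{nw}Q,\frac Q{nw}\Big)^2d\mu_v.$$

By Eq. (A3) with $A=B$, we get $\sum_k\|y_k'\|_*^2\le968<32^2$. The triangle inequality proves Eq. (17).

For Eq. (18), we use

$$p_k=(I-R_n)p_k+R_n(I-R_n)p_k+R_n^2p_k. \tag{C1}$$

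The first term is controlled by Eq. (17) with $\Lambda=1$. The second satisfies

$$\|R_n(I-R_n)p_k\|_*^2\le\frac1n\int\min\Big(nw,\frac1{nw}\Big)^2d\mu_v,$$

so its squared norms sum to at most $4$.

For the third term, note that $\frac d{d\tau}R_\tau^2=-2ZR_\tau^3$ and that $R_\tau\to0$ as $\tau\to\infty$, since $Z$ is invertible. The second inequality in Eq. (A4) gives

$$\|R_n^2p_k\|_*\le\int_n^\infty F(\tau)\,d\tau,\qquad F(\tau)=\sqrt{2/\tau}\,\|ZR_\tau^2v\|.$$

Hardy's inequality [16] states that $\int_0^\infty(\int_y^\infty F)^2dy\le4\int_0^\infty\tau^2F(\tau)^2d\tau$ for $F\ge0$. Since $\int_y^\infty F$ decreases in $y$, Eqs. (A1) and (A2) yield

$$\sum_{k\ge0}\|R_{k+1}^2p_k\|_*^2\le8\int\!\!\int_0^\infty\frac{\tau w^2}{(1+\tau^2w^2)^2}\,d\tau\,d\mu_v\le4.$$

Applying the triangle inequality to Eq. (C1) proves Eq. (18).

## Appendix D: Networks with large memory capacity

For any network, put $Y=C_1^{-1/2}C_0C_1^{-1/2}$ and $J=\operatorname{tr}Y$. Since $vv^{\mathrm T}\preceq I$, we have $0\preceq Y\preceq I$. Moreover,

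$$MC=\operatorname{tr}\big[Y(Y+\beta I)^{-1}\big]\ge\frac J{\beta+\|Y\|}. \tag{D1}$$

We make $\|Y\|$ small by combining copies of one network that run at very different speeds.

Let $\alpha=(Q-1)/(Q+1)$, let $W_0=\sqrt\alpha\,S$ act on $\mathbb R^{N_0}$, and fix a unit vector $v$. For $0<\rho<1$, define

$$W_\rho=\phi_\rho(W_0),\qquad\phi_\rho(z)=\frac{z+\rho}{1+\rho z}.$$

The map $\phi_\rho$ preserves $|1-z^2|/(1-|z|^2)$, because it multiplies both numerator and denominator by $(1-\rho^2)/|1+\rho z|^2$. It sends the disk $|z|\le\sqrt\alpha$ onto a closed disk $|z-z_0|\le r_0$ inside the open unit disk. Equation (A1), applied to $S$, gives $\|W_\rho-z_0I\|\le r_0$. Hence $\|W_\rho\|<1$ and $Q(W_\rho)\le Q$.

Now take $W=W_{\rho_1}\oplus\dots\oplus W_{\rho_L}$ with input weights $L^{-1/2}(v,\dots,v)$. The numerical range of a direct sum is the convex hull of those of its summands, so $Q(W)\le Q$. Let $C_{1,\rho}$, $Y_\rho$, and $J_\rho$ refer to the single network $(W_\rho,v)$.

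The diagonal blocks of $Y$ are $Y_{\rho_i}/L$. For $i<j$, its $(i,j)$ block has norm at most

$$\frac{\|C_{1,\rho_j}^{-1/2}\|}{1-\|W_{\rho_i}\|}.$$

As $\rho\to1$, we have $W_\rho\to I$ and thus $\|C_{1,\rho}^{-1/2}\|\to0$. Choosing $\rho_1,\rho_2,\dots$ successively close enough to $1$ therefore gives $\|Y\|\le2/L$, while $J$ is the average of the $J_{\rho_i}$. Letting $L\to\infty$ in Eq. (D1), we find

$$\beta\,MC^*(Q,\beta)\ge\liminf_{\rho\to1}J_\rho. \tag{D2}$$

For $N_0=1$, we have $W_\rho=\rho$ and $J_\rho=1$. These networks are diagonal, so $MC^*(Q,\beta)\ge MC^*(1,\beta)\ge1/\beta$. This completes Eq. (6).

For large $Q$, put $B=I+\rho W_0$. Every matrix $G$ satisfies

$$B(G-W_\rho GW_\rho^{\mathrm T})B^{\mathrm T}=(1-\rho^2)(G-W_0GW_0^{\mathrm T}).$$

We apply this identity to the matrices $C_{0,\rho}$ and $C_{1,\rho}$ of Eq. (2), for which $G-W_\rho GW_\rho^{\mathrm T}$ equals $vv^{\mathrm T}$ and $I$, respectively. Since $BB^{\mathrm T}\preceq4I$,

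$$(1-\rho^2)C_{0,\rho}=\sum_{k\ge0}(W_0^kBv)(W_0^kBv)^{\mathrm T},\qquad(1-\rho^2)C_{1,\rho}\preceq4\operatorname{diag}(1,2,\dots,N_0).$$

Choose $v=d^{-1/2}(e_1+\dots+e_d)$ with $d\le N_0$. Then $(Bv)_i=(1+\rho\sqrt\alpha)/\sqrt d$ for $2\le i\le d$, and

$$J_\rho\ge\frac14\sum_i(Bv)_i^2\sum_{j=i}^{N_0}\frac{\alpha^{j-i}}j\ge\frac{(1+\rho\sqrt\alpha)^2}4\,\frac{d-1}d\sum_{j=d}^{N_0}\frac{\alpha^j}j.$$

Inserting this into Eq. (D2) and letting $N_0\to\infty$ gives

$$\beta\,MC^*(Q,\beta)\ge\frac{(1+\sqrt\alpha)^2}4\,\frac{d-1}d\Big(\ln\frac{Q+1}2-1-\ln d\Big).$$

With $d=\lceil\ln Q\rceil$, the right-hand side is $(1-o(1))\ln Q$ as $Q\to\infty$, and it does not depend on $\beta$. Together with $MC^*\ge1/\beta$, this proves the remaining lower bounds in Eqs. (11) and (12).
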